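# The limits of concavity in the likelihood landscape of a binary latent model on a tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clancy, Lyu and Roch proved that the population log-likelihood of the Cavender–Farris–Neyman (CFN) model is strongly concave, uniformly over binary trees, when all true and fitted flip probabilities are within constant factors of a small number $\delta$. We determine how far this extends.

Fix $0<\alpha<1<\beta$ and let each fitted probability range over $[p_e^\beta,p_e^\alpha]$, where $p_e$ is the true value. If $\beta<2\alpha$, strong concavity holds on every binary tree once the $p_e$ are below a constant depending only on $\alpha,\beta$. They need not be comparable to one another. If $\beta>2\alpha$ and $\delta$ is small, concavity fails on every binary tree with at least four leaves, for every true parameter of order $\delta$.

For a common range $[\varepsilon,\delta]$ of true and fitted probabilities, the worst-case threshold for concavity as $\delta\to0$ is $\varepsilon^2\sim2\cos\big(\pi/(\operatorname{diam}(T)+1)\big)\delta^3$. Square-root coordinates lower it to $\varepsilon\asymp\delta^2$, and no edgewise change of coordinates improves on that order. Finally, when all probabilities are of order $\delta$, the worst-case Hessian entry between edges at distance $N$ is $\delta^{\lfloor N/2\rfloor}e^{O(N+1)}$. The earlier exponent was about $N/4$.

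## 1 Introduction

Guarantees for maximum likelihood estimation with latent variables often begin with a region around the true parameter on which the population log-likelihood is concave. Consistency and the convergence of local algorithms are then proved inside that region. Its size therefore decides how much such an analysis can say.

In this paper, we find the extent of this region for branch-length estimation on a known tree with small flip probabilities. Each of our four theorems pairs a counterexample with a matching bound that is uniform over trees.

### 1.1 The CFN model

Let $T=(V,E)$ be a *binary tree*: all degrees are 1 or 3, and there are $n\ge3$ leaves. One vertex receives a uniform spin in $\{\pm1\}$. The spin changes across each edge $e$ independently with probability $p_e\in(0,1/2)$. Write $\sigma$ for the resulting configuration and $\xi_e$ for the indicator of a flip on $e$.

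A *pattern* is a configuration of leaf spins up to a global sign. Let $X$ be the observed pattern and $P$ its law. Let $\hat P$ be the law of the pattern under a fitted parameter $\hat p\in(0,1/2)^E$. Up to an additive constant, the population log-likelihood and its Hessian are
$$\ell(\hat p)=\mathbb E\log\hat P(X),\qquad \mathbf H(\hat p)=\nabla^2\ell(\hat p).$$
Here $\mathbb E$ and $\mathbb P$ always refer to the true parameter. Concavity in $\hat p$ is equivalent to concavity in the edge correlations $\hat\theta_e=1-2\hat p_e$.

### 1.2 The maximum likelihood landscape

The log-likelihood is concave in each single coordinate [6, 12], but it can have several maximizers for particular data [1, 15]. Foroughmand-Araabi and Goliaei [11] recently gave an approximation scheme and a hardness result for worst-case data. For Gaussian latent trees, Dagan, Daskalakis and Kandiros [5] showed that the population likelihood has only one non-trivial stationary point.

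The closest work is that of Clancy, Lyu and Roch [2], which builds on their reconstruction estimates with Sly [4]. Suppose that all $p_e$ and $\hat p_e$ lie between fixed multiples of a small $\delta$. They show that the diagonal entries of $\mathbf H$ are of order $-1/\delta$, and that entries at distance $N$ decay at least like $(K\delta)^{N/4}$, up to a bounded shift of the exponent. Gershgorin's theorem then gives strong concavity on a "universal box" that does not depend on $T$. Finite-sample and algorithmic consequences appear in [3].

These papers leave open how wide the box can be, whether the edges must be comparable, and what the true rate of decay is. We know of no later work that answers these questions.

### 1.3 Contribution

The following statements concern the population likelihood with sufficiently small flip probabilities.

1. (*Size of the box*; Thm. 1) Concavity holds on $\prod_e[p_e^\beta,p_e^\alpha]$ when $\beta<2\alpha$, with no lower bound on the $p_e$. When $\beta>2\alpha$ and $n\ge4$, it fails for every true parameter in the regime of [2].
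2. (*Unequal edges*; Thm. 2) On $[\varepsilon,\delta]^E$, concavity for all true parameters in the box has a sharp threshold at $\varepsilon\asymp\delta^{3/2}$. The constant depends only on the diameter of the tree.
3. (*Changes of coordinates*; Thm. 3) Edgewise reparametrization can move this threshold to order $\delta^2$ and no further.
4. (*Decay of the Hessian*; Thm. 4) In the regime of [2], the optimal exponent of decay is $\lfloor N/2\rfloor$.

### 1.4 Organization

Section 2 states the results and sketches the analysis. Section 3 contains preliminary lemmas. Sections 4–6 prove the theorems, assuming four technical lemmas that are proved in Section 7.

## 2 Statement of main results

### 2.1 Assumptions and notation

For $0<\alpha<1<\beta$, define
$$\mathtt B_{\alpha,\beta}(p)=\prod_{e\in E}[p_e^\beta,p_e^\alpha].$$
For small $p$, this is essentially the set on which each Ising coupling $\frac12\log\frac{1-\hat p_e}{\hat p_e}$ lies between $\alpha$ and $\beta$ times its true value. The ratio $\beta/\alpha$ thus measures the distortion of the couplings.

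For distinct edges $e,f$, let $\operatorname{dist}(e,f)$ be the number of edges strictly between them, as in [2]. Put $d(e,f)=\operatorname{dist}(e,f)+1$ and $d(e,e)=0$. Then $d$ is a metric, and at most $2^{k+1}$ edges $f$ have $d(e,f)=k$.

Unless stated otherwise, constants and $o(1)$ terms are uniform in the tree, the edges, and the parameters in the stated ranges. We write $o(1)^d$ for the $d$-th power of a single quantity that tends to zero with $\delta$.

### 2.2 The size of the universal box

**Theorem 1 (Population log-likelihood landscape: the factor-two threshold).** *Fix $0<\alpha<1<\beta$.*

**(i)** *(Concavity) Suppose $\beta<2\alpha$ and fix $0<\lambda<2\alpha-1$. There is $\delta_0=\delta_0(\alpha,\beta,\lambda)>0$ such that, for all $\delta\le\delta_0$, all binary trees and all $p\in(0,\delta]^E$,*
$$\mathbf H(\hat p)\preceq-\delta^{-\lambda}I\qquad\text{for every }\hat p\in\mathtt B_{\alpha,\beta}(p).$$

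**(ii)** *(Non-concavity) Suppose $\beta>2\alpha$ and fix $0<c_0\le C_0$. There is $\delta_0=\delta_0(\alpha,\beta,c_0,C_0)>0$ such that, for all $\delta\le\delta_0$, all binary trees with $n\ge4$ and all $p\in[c_0\delta,C_0\delta]^E$, the function $\ell$ is not concave on $\mathtt B_{\alpha,\beta}(p)$.*

For example, concavity tolerates any fixed relative error below $1/3$ in the numbers $\log p_e$, and no fixed relative error above $1/3$. Part (i) allows arbitrarily short edges next to edges of length $\delta$, so it includes trees arbitrarily close to having vertices of high degree. We do not decide the case $\beta=2\alpha$.

### 2.3 Unequal edges and changes of coordinates

The box in Theorem 1 depends on the unknown parameter. We next suppose that only a range $[\varepsilon,\delta]$ is known. In [2] the ratio $\delta/\varepsilon$ is bounded. Put
$$\Lambda_T=2\cos\frac{\pi}{\operatorname{diam}(T)+1}\in[1,2).$$

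**Theorem 2 (Population log-likelihood landscape: unequal edges).** *For each $\eta\in(0,1)$ there is $\delta_0>0$ such that the following hold for all $0<\varepsilon\le\delta\le\delta_0$ and all binary trees.*

**(i)** *If $\varepsilon^2\ge(1+\eta)\Lambda_T\delta^3$, then $\mathbf H(\hat p)\preceq-\frac\eta3\operatorname{diag}(p_e/\hat p_e^2)$ for all $p,\hat p\in[\varepsilon,\delta]^E$.*

**(ii)** *If $\varepsilon^2\le(1-\eta)\Lambda_T\delta^3$, then for some $p\in[\varepsilon,\delta]^E$ the function $\ell$ is not concave on $[\varepsilon,\delta]^E$.*

Concavity depends on the coordinates. Square roots of branch lengths have been used to improve quadratic approximations of the likelihood [7]. For concavity, square roots turn out to be optimal up to a constant.

**Theorem 3 (Population log-likelihood landscape: reparametrization).** *There are absolute constants $K,\delta_0>0$ such that the following hold for all $0<\varepsilon\le\delta\le\delta_0$ and all binary trees.*

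**(i)** *If $\varepsilon\ge K\delta^2$, then for every $p\in[\varepsilon,\delta]^E$ the function $\ell$ is strictly concave on $[\varepsilon,\delta]^E$ in the coordinates $(\sqrt{\hat p_e})_{e\in E}$.*

**(ii)** *If $\varepsilon\le\delta^2/8$, then there is $p\in[\varepsilon,\delta]^E$ for which $\ell$ is not quasi-concave on $[\varepsilon,\delta]^E$ in any coordinates $(\phi_e(\hat p_e))_{e\in E}$ with $\phi_e$ continuous and strictly monotone. This holds even if the $\phi_e$ depend on $p$.*

The scale $\varepsilon\asymp\delta^2$ is also the one in Felsenstein's example of the inconsistency of parsimony [8].

### 2.4 Decay of the Hessian

**Theorem 4 (Population log-likelihood landscape: Hessian).** *Fix $0<c_0<C_0$. There are $K,\delta_0>0$ such that the following hold for all $\delta\le\delta_0$ and $N\ge0$.*

**(i)** *On every binary tree, if $p,\hat p\in[c_0\delta,C_0\delta]^E$ and $e\ne f$ have $\operatorname{dist}(e,f)=N$, then $|\mathbf H_{ef}|\le K^{N+1}\delta^{\lfloor N/2\rfloor}$.*

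**(ii)** *On the caterpillar with $N+3$ leaves, there are such $p,\hat p,e,f$ with $|\mathbf H_{ef}|\ge K^{-(N+1)}\delta^{\lfloor N/2\rfloor}$.*

**Remark 1.** On a fixed tree, the empirical log-likelihood converges almost surely to $\ell$, up to the additive constant, uniformly on compact sets. The failures of concavity above therefore persist for all large samples. They limit arguments based on concavity, and they do not assert that $\ell$ has spurious local maxima in the full parameter space.

### 2.5 Sketch of analysis

Let $a,b,c$ be the edges at a vertex. A flip on $c$ produces the same pattern as flips on both $a$ and $b$. Hence $\ell$ contains a term close to $p_c\log(\hat p_c+\hat p_a\hat p_b)$, which is not concave. The counterexamples in Theorems 1–3 all come from this term.

The main difficulty is to show that nothing worse happens on a large tree. When the $p_e$ are not comparable, one pattern can supply almost all of several diagonal entries of $\mathbf H$. So the proof of Theorem 1(i) does not use diagonal dominance. It partitions the edges into blocks that *depend on the observed pattern*. Within a block, the Hessian is a negative rank-one matrix plus a controlled error, and entries between blocks are small. A percolation estimate bounds the size of the blocks. A change of measure then shows that the rank-one terms together give curvature in every direction.

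We use several classical tools: the group structure of patterns [13], the pruning recursion [9], weighted parsimony as an approximation to likelihood [10], and Peierls' contour counting [14]. Short-branch expansions of the likelihood also appear in [16]. The identity (4) below is a form of the product formula for the Hessian in [2].

## 3 Preliminary lemmas

### 3.1 Derivatives

Patterns form a group under multiplication of spins, which we write additively. Let $\chi_e\ne0$ be the pattern produced by a single flip on $e$, and put $\chi_F=\sum_{e\in F}\chi_e$. We identify $\xi$ with the set of flipped edges, so that $X=\chi_\xi$. The three edges at a vertex satisfy $\chi_a+\chi_b=\chi_c$. Define
$$r_e=\frac{\hat p_e}{1-\hat p_e},\qquad L_e(x)=\frac{\hat P(x+\chi_e)}{\hat P(x)},\qquad L_{ef}(x)=\frac{\hat P(x+\chi_e+\chi_f)}{\hat P(x)},$$
$$h_{ee}=-(L_e-1)^2,\qquad h_{ef}=L_{ef}-L_eL_f\quad(e\ne f).$$
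When the argument is omitted, it is $X$.

**Lemma 5 (Derivatives of the log-likelihood).** *We have $r_e\le L_e\le1/r_e$, and*
$$\hat\theta_e\,\partial_e\ell=\mathbb EL_e-1,\qquad \hat\theta_e\hat\theta_f\,\mathbf H_{ef}=\mathbb Eh_{ef}.$$

*Proof.* Condition on the flip at $e$. There are $A,B\ge0$, not depending on $\hat p_e$, with $\hat P(x)=(1-\hat p_e)A+\hat p_eB$ and $\hat P(x+\chi_e)=(1-\hat p_e)B+\hat p_eA$. This gives the bounds on $L_e$. It also gives $\partial_e^2\hat P=0$ and $\hat\theta_e\partial_e\hat P(x)=\hat P(x+\chi_e)-\hat P(x)$. For $e\ne f$, applying the last identity twice gives $\hat\theta_e\hat\theta_f\partial_e\partial_f\hat P/\hat P=L_{ef}-L_e-L_f+1$. Now differentiate $\log\hat P$ and take expectations. ∎

### 3.2 Messages and droplets

Let $g$ be an edge at an internal vertex $y$. The *branch* $g$ consists of $g$ and everything beyond it, as seen from $y$. Its *message* $Y_g$ is the fitted likelihood of the leaf spins of the branch given spin $-\sigma_y$ at $y$, divided by their fitted likelihood given $\sigma_y$.

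Put $u_g=r_g^{1-2\xi_g}$ and $u(F)=\prod_{g\in F}u_g$. Let $W_g=0$ if $g$ ends at a leaf. Otherwise let $W_g=Y_{g_1}Y_{g_2}$, where $g_1,g_2$ are the next two edges of the branch. Summing over the spin at the far end of $g$ gives
$$Y_g=\frac{u_g+W_g}{1+u_gW_g},\qquad\text{hence}\qquad r_g\le Y_g\le\frac1{r_g},\qquad Y_g\le u_g+W_g.\tag{1}$$
Thus $Y_g$ depends only on the flips in its branch, and messages of disjoint branches are independent.

A *cut* of the branch $g$ is either $\{g\}$ or the union of a cut of $g_1$ and a cut of $g_2$. There are at most $4^k$ cuts with $k$ edges. Iterating (1) gives
$$Y_g\le\sum_{\text{cuts }\Gamma}u(\Gamma).\tag{2}$$

A *droplet* is a nonempty connected set $S$ of internal vertices. Its edge boundary satisfies $|\partial S|=|S|+2$. At most $9^k$ droplets with $|\partial S|=k$ contain a given vertex.

For $e\ne f$, let $\Pi$ be the droplet formed by the $d=d(e,f)$ vertices between $e$ and $f$. It has $d-1$ *inner* edges. Its boundary consists of $e$, $f$ and $d$ *side* edges, whose branches we take to point away from $\Pi$. Define
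$$\mathsf G=D_1U_1D_2\cdots U_{d-1}D_d,\qquad J=\prod_{g\text{ inner}}r_g^{-2\xi_g}.$$
Here $D_i=\operatorname{diag}(1,Y_g)$ for the $i$-th side edge $g$, and $U_i=\begin{pmatrix}1&u_g\\u_g&1\end{pmatrix}$ for the $i$-th inner edge $g$, both counted from $e$.

**Lemma 6 (Product formula).** *Let $Z=(1,Y_e)\,\mathsf G\,(1,Y_f)^\top\ge1$. For every flip configuration,*
$$Z\begin{pmatrix}1&L_f\\L_e&L_{ef}\end{pmatrix}=\begin{pmatrix}1&Y_e\\Y_e&1\end{pmatrix}\mathsf G\begin{pmatrix}1&Y_f\\Y_f&1\end{pmatrix},\tag{3}$$
$$h_{ef}=Z^{-2}(1-Y_e^2)(1-Y_f^2)\prod_{g\text{ side}}Y_g\prod_{g\text{ inner}}(1-u_g^2),\tag{4}$$
$$r_er_f|h_{ef}|\le\sum_{\text{droplets }S\supseteq\Pi}\min\{1,Ju(\partial S)\}.\tag{5}$$

*Proof.* Sum over the set of vertices of $\Pi$ at which the hidden spin differs from $\sigma$. This shows that $\hat P(X)$ is proportional to $Z$, with the empty set contributing 1. Reversing the leaves beyond $e$ exchanges the two entries of $(1,Y_e)$ and leaves the constant of proportionality unchanged. The same holds for $f$. This proves (3), and taking determinants gives (4).

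By (1), $r_e|1-Y_e^2|\le Y_e$. Also $|1-u_g^2|\le r_g^{-2\xi_g}$. Hence (4) and (2) give
$$r_er_f|h_{ef}|\le J\prod_{g\in\partial\Pi}Y_g\le J\sum_{S\supseteq\Pi}u(\partial S).$$
By Lemma 5, both $L_{ef}$ and $L_eL_f$ lie in $[0,1/(r_er_f)]$. So the left side is also at most 1, and (5) follows. ∎

In particular, if $e,a,b$ meet at a vertex, then (3) gives
$$L_e=\frac{Y_e+Y_aY_b}{1+Y_eY_aY_b}.\tag{6}$$

### 3.3 Reduction to a small tree

The next lemma places an example with three or four leaves inside any binary tree.

**Lemma 7 (Localization).** *Let $S$ be a droplet with one or two vertices. Let $Q$ be the tree formed by the edges meeting $S$, and let $\ell_Q$ be its population log-likelihood. Suppose that $\hat p_e=p_e\le\bar p\le1/64$ off $Q$, and that $\max\{\sqrt{\hat p_e},\,p_e/\sqrt{\hat p_e}\}\le\vartheta\le3$ on $Q$. Then*
$$\ell(\hat p)=\mathrm{const}+\ell_Q(\hat p|_Q)+O(\bar p\vartheta+\bar p^3),$$
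*where the first term does not depend on $\hat p|_Q$.*

*Proof.* Let $X_Q$ be the true pattern at the leaves of $Q$, and let $\hat P_Q$ be the fitted pattern law on $Q$. Put $W(B)=\prod_{g\in B}W_g$. Summing over the spins at the leaves of $Q$ shows that, up to a factor free of $\hat p|_Q$, the probability $\hat P(X)$ equals
$$\sum_{B\subseteq\partial S}W(B)\hat P_Q(X_Q+\chi_B)=\hat P_Q(X_Q)(1+\Delta).$$
Since $\chi_B=0$ only for $B=\emptyset$ and $B=\partial S$,
$$0\le\Delta\le W(\partial S)+\frac{1-\hat P_Q(X_Q)}{\hat P_Q(X_Q)}\sum_{B\ne\emptyset}W(B).$$

Off $Q$ we have $\mathbb E\sqrt{u_g}\le2\sqrt{\bar p}$. Induction in (1) gives $\mathbb E\sqrt{Y_g}\le4\sqrt{\bar p}$ for branches outside $Q$. Hence $\mathbb E\sqrt{W_g}\le16\bar p$ for $g\in\partial S$. These $W_g$ are independent of each other and of $X_Q$.

Next, $\mathbb E\sqrt{(1-\hat P_Q(X_Q))/\hat P_Q(X_Q)}=O(\vartheta)$. Indeed, the event of no flips in $Q$ contributes $O(\max_{e\in Q}\sqrt{\hat p_e})$, and a nonempty flip set $F\subseteq Q$ contributes $O(\prod_{e\in F}p_e/\sqrt{\hat p_e})$. The lemma follows from $\log(1+\Delta)\le\sqrt\Delta$ and subadditivity of the square root. ∎

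## 4 Proof of Theorem 1

### 4.1 Non-concavity when $\beta>2\alpha$

*Proof of Theorem 1(ii).* Since $n\ge4$, there is an edge $e_0$ with both ends internal. Let $a,c$ be the other edges at one end and $a',c'$ those at the other end. Label them so that $p_a\le p_c\le p_{c'}$ and $p_{a'}\le p_{c'}$. Choose a path $\mathcal P$ with side edges $\mathcal S$ as follows.

- If $p_{e_0}\le\frac34(p_c+p_{c'})$, take $\mathcal P=\{a,e_0,a'\}$ and $\mathcal S=\{c,c'\}$.
- Otherwise, take $\mathcal P=\{a,c\}$ and $\mathcal S=\{e_0\}$.

Write $p(F)=\sum_{e\in F}p_e$. In both cases $p(\mathcal P)\le\frac74p(\mathcal S)$, and $Q=\mathcal P\cup\mathcal S$ is a tree of the kind in Lemma 7.

Choose $\nu$ with $\max\{\alpha,\frac12\}<\nu<\min\{1,\frac\beta2\}$ and put $\tau=\delta^\nu$. Then $\tau^2\ll\delta\ll\tau$. For $|\zeta|\le0.01$, define
$$\hat p_e(\zeta)=\begin{cases}\tau(1+\zeta),&e\in\mathcal P,\\ \tau^2(0.03-2\zeta),&e\in\mathcal S,\\ p_e,&\text{otherwise.}\end{cases}$$
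For small $\delta$ this segment lies in $\mathtt B_{\alpha,\beta}(p)$, because $\delta^\beta\ll\tau^2$ and $\tau\ll\delta^\alpha$. Lemma 7 applies with $\vartheta=O(\sqrt\tau+\delta/\tau)=o(1)$, so its error is $o(\delta)$.

On $Q$, the only way to produce the pattern of a side edge with two flips is to flip the two path edges next to it. Therefore
$$\begin{aligned}\hat P_Q(0)&=1-|\mathcal P|\tau(1+\zeta)+O(\tau^2),\\ \hat P_Q(\chi_e)&=\tau(1+\zeta)+O(\tau^2)&&(e\in\mathcal P),\\ \hat P_Q(\chi_e)&=\tau^2(1.03+\zeta^2)+O(\tau^3)&&(e\in\mathcal S).\end{aligned}$$
Configurations with two or more true flips contribute $O(\delta^2\log(1/\delta))$ to $\ell_Q$. Hence, with a constant free of $\zeta$,
$$\ell(\hat p(\zeta))=\mathrm{const}-|\mathcal P|\tau\zeta+p(\mathcal P)\log(1+\zeta)+p(\mathcal S)\log(1.03+\zeta^2)+o(\delta).$$
The second difference at $\zeta=-0.01,\,0,\,0.01$ is
$$p(\mathcal P)\log(1-10^{-4})+2p(\mathcal S)\log\Big(1+\frac{10^{-4}}{1.03}\Big)+o(\delta)\ge10^{-5}p(\mathcal S)-o(\delta).$$
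This is positive for small $\delta$, so $\ell$ is not concave on the segment. ∎

### 4.2 Concavity when $\beta<2\alpha$

The hypothesis $\beta<2\alpha$ is exactly what allows us to fix $\gamma$ with
$$1-\frac1\beta<\gamma<1-\frac1{2\alpha}.$$
Take $\gamma$ close enough to the upper end that $2\alpha\gamma>\lambda$. Note that $0<\gamma<\frac12$. Fix also
$$s\in(1-\gamma,1/\beta),\qquad t=s/2,\qquad\eta\in(0,\tfrac14)\ \text{ with }\ 2\gamma+1/\alpha+6\eta\le2.$$

Let $\hat p\in\mathtt B_{\alpha,\beta}(p)$. Put $w_e=\log(1/r_e)$ and $w(F)=\sum_{e\in F}w_e$. For small $\delta$,
$$w_e\ge w_0:=\log\frac1{2\delta^\alpha},\qquad r_e^{1/\alpha+\eta}\le p_e\le r_e^{1/\beta}.\tag{7}$$

Define the weighted parsimony score $\kappa(x)=\min\{w(F):\chi_F=x\}$, which is subadditive. Put $\kappa_e=\kappa(\chi_e)\in[w_0,w_e]$ and $\kappa_{ef}=\kappa(\chi_e+\chi_f)$. Apply the bound of Lemma 5, for $\hat P$ and for $P$, successively to the edges of a set attaining $\kappa_e$. With (7), this gives for all $x$
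$$L_e(x)\le e^{\kappa_e},\qquad L_{ef}(x)\le e^{\kappa_e+\kappa_f},\qquad P(x+\chi_e)\ge e^{-(1/\alpha+\eta)\kappa_e}P(x).\tag{8}$$

Given a pattern $x$, say that distinct edges $e,f$ are *linked* if $|h_{ef}(x)|>1$. The *blocks* of $x$ are the connected components of the resulting graph on $E$. Write $e\leftrightarrow f$ if $e$ and $f$ lie in the same block.

The following three lemmas hold for small $\delta$ and are proved in Section 7.

**Lemma 8 (Fractional moments).** *For $e\ne f$ and $d=d(e,f)$:*

**(i)** $\mathbb E|h_{ef}|^t\le o(1)^d$, $\ \mathbb EL_e^s\le1$, *and* $\mathbb EL_{ef}^s\le2^d$;

**(ii)** $\mathbb EL_e^t\le e^{-(1-\eta)t\kappa_e}$ *and* $\mathbb EL_{ef}^t\le2^de^{-(1-\eta)t\kappa_{ef}}$.

**Lemma 9 (Blocks are small).** *Fix an edge $e$, a pattern $y$ and $D\ge1$. The probability that the block of $e$ in $X+y$ contains an edge $f$ with $d(e,f)\ge D$ is at most $\exp(s\kappa(y)-sw_0D/100)$.*

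**Lemma 10 (Separation of splits).** *For $e\ne f$ we have $\kappa_{ef}\ge\min\{w_0\,d(e,f),\,\kappa_e\}$.*

*Proof of Theorem 1(i) assuming Lemmas 8–10.* Fix a nonzero $v\in\mathbb R^E$ and put $z_e=e^{\gamma\kappa_e}|v_e|$. We will show that
$$\mathbb E[v^\top hv]\le-\|z\|_2^2.\tag{9}$$
By Lemma 5 and $\hat\theta_e\le1$, this gives $\mathbf H\preceq-e^{2\gamma w_0}I\preceq-\delta^{-\lambda}I$ for small $\delta$.

Summing over the blocks $B$ of $X$, we have the identity
$$v^\top hv=-\sum_B\Big(\sum_{e\in B}v_eL_e\Big)^2+\sum_ev_e^2(2L_e-1)+\sum_{\substack{e\ne f\\e\leftrightarrow f}}v_ev_fL_{ef}+\sum_{e\not\leftrightarrow f}v_ev_fh_{ef}.\tag{10}$$

**Step 1: the last three sums.** By (8) and Lemma 8(i), $\mathbb EL_e\le e^{(1-s)\kappa_e}\le e^{\gamma\kappa_e}$. So the second sum has expectation at most $2e^{-\gamma w_0}\|z\|_2^2$.

For the third sum, put $q=s/(1-\gamma)>1$. The same bounds give $\mathbb EL_{ef}^q\le2^de^{(q-s)(\kappa_e+\kappa_f)}$, where $(q-s)/q=\gamma$. By Hölder's inequality and Lemma 9 with $y=0$,
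$$\mathbb E[L_{ef};\,e\leftrightarrow f]\le2^de^{\gamma(\kappa_e+\kappa_f)}\,\mathbb P(e\leftrightarrow f)^{1-1/q}\le o(1)^d\,e^{\gamma(\kappa_e+\kappa_f)}.$$

In the fourth sum $|h_{ef}|\le1$, so $\mathbb E[|h_{ef}|;\,e\not\leftrightarrow f]\le\mathbb E|h_{ef}|^t\le o(1)^d$.

Since $\sum_{d\ge1}2^{d+1}o(1)^d=o(1)$, the three sums together have expectation at most $o(1)\|z\|_2^2$.

**Step 2: reduction to peaks.** Call $e$ a *peak* if $z_f\le2^{d(e,f)}z_e$ for all $f$. In particular $v_e\neq0$ at a peak. Given $f$, an edge $e$ maximizing $2^{-d(e,f)}z_e$ is a peak by the triangle inequality, and it satisfies $z_f\le2^{-d(e,f)}z_e$. Since $\sum_f4^{-d(e,f)}\le3$,
$$\|z\|_2^2\le3\sum_{e\text{ peak}}z_e^2.\tag{11}$$

Say that a peak $e$ *dominates* at $x$ if, for the blocks of $x$,
$$\sum_{f\ne e,\ f\leftrightarrow e}|v_f|L_f(x)\le\tfrac12|v_e|L_e(x).$$
A block contains at most one dominating peak. Therefore
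$$\mathbb E\sum_B\Big(\sum_{e\in B}v_eL_e\Big)^2\ge\frac14\sum_{e\text{ peak}}v_e^2\,\mathbb E[L_e^2;\ e\text{ dominates at }X].\tag{12}$$

**Step 3: change of measure.** Fix a peak $e$ and put $X'=X+\chi_e$. Then
$$L_e(X')=1/L_e(X),\qquad L_f(X')/L_e(X')=L_{ef}(X).$$
By the last inequality in (8),
$$\mathbb E[L_e^2;\ e\text{ dominates at }X]\ge e^{-(1/\alpha+\eta)\kappa_e}\,\mathbb E[L_e(X)^{-2};\ e\text{ dominates at }X'].\tag{13}$$
Let $D=200\kappa_e/w_0$. We claim that each of the following events has probability $1-o(1)$:

- (a) $L_e(X)\le e^{-(1-2\eta)\kappa_e}$;
- (b) every edge $f$ in the block of $e$ in $X'$ has $d(e,f)<D$;
- (c) $\Sigma:=\sum_{f:\,1\le d(e,f)<D}|v_f/v_e|\,L_{ef}(X)\le\frac12$.

Event (a) fails with probability at most $e^{-\eta t\kappa_e}$, by Lemma 8(ii) and Markov's inequality. Event (b) fails with probability at most $e^{-s\kappa_e}$, by Lemma 9.

For (c), write $d=d(e,f)$. The peak property and subadditivity of $\kappa$ give
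$$|v_f/v_e|\le2^de^{\gamma(\kappa_e-\kappa_f)}\le2^de^{\gamma\kappa_{ef}}.$$
For $d<D$, Lemma 10 gives $\kappa_{ef}\ge w_0d/200$. Since $t<1$ and $1-\eta-\gamma\ge\frac14$, Lemma 8(ii) yields
$$\mathbb E\Sigma^t\le\sum_{d\ge1}2^{d+1}\,4^d\,e^{-tw_0d/800}=o(1).$$
This proves the claim.

On (b) and (c), the peak $e$ dominates at $X'$. So the right side of (13) is at least
$$\tfrac12e^{(2-5\eta-1/\alpha)\kappa_e}\ge\tfrac12e^{\eta w_0}e^{2\gamma\kappa_e}.$$
By (11), the left side of (12) is at least $\frac1{24}e^{\eta w_0}\|z\|_2^2\ge2\|z\|_2^2$ for small $\delta$. Together with Step 1, this proves (9). ∎

**Remark 2.** Theorem 1 also holds in the branch lengths $l_e=-\frac12\log\hat\theta_e$. In these coordinates the Hessian is $\mathbb Eh$ with $h_{ee}$ replaced by $1-L_e^2$, which only replaces $2L_e-1$ by 1 in (10). In Section 4.1, one prescribes $l_e$ instead of $\hat p_e$ on $Q$, and the three expansions of $\hat P_Q$ are unchanged.

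## 5 Proofs of Theorems 2 and 3

Let $p,\hat p\in[\varepsilon,\delta]^E$, and put
$$\omega=\delta^2/\varepsilon\ge\delta,\qquad\pi_e=r_eL_e\in[0,1],\qquad m_e=p_e+\hat p_e.$$
By Lemma 5, the matrix $\mathbf N_{ef}=r_er_f\,\mathbb Eh_{ef}$ is obtained from $\mathbf H$ by scaling row and column $e$ by $\hat\theta_er_e$. If $a,b,c$ meet at a vertex, then $L_{ab}=L_c$. Hence
$$\mathbf N_{ee}=-\mathbb E(\pi_e-r_e)^2,\qquad\mathbf N_{ab}=\frac{r_ar_b}{r_c}\,\mathbb E\pi_c-\mathbb E[\pi_a\pi_b].\tag{14}$$
The next lemma is proved in Section 7.

**Lemma 11 (Local approximation).** *If $\omega$ is below a small absolute constant, then, with absolute implied constants:*

**(i)** $\mathbb E|\pi_e-\xi_e|=O(\omega m_e)$;

**(ii)** $\mathbb E(\pi_e-\xi_e)^2=O(\omega p_e+\delta\omega^2)$;

**(iii)** *for $d(e,f)\ge2$, we have $|\mathbf N_{ef}|\le O(\omega^2\sqrt{\hat p_e\hat p_f})\,\mathbf 1_{d(e,f)=2}+R_{ef}$, where $R$ is a nonnegative symmetric matrix with row sums $O(\delta^2)$.*

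### 5.1 The threshold at $\delta^{3/2}$

*Proof of Theorem 2.* In part (ii) we may shrink the box so that $\varepsilon^2=(1-\eta)\Lambda_T\delta^3$. Then in both parts $\rho:=\delta^3/\varepsilon^2$ is at most $1/(1-\eta)$. Hence $\omega=\sqrt{\rho\delta}=o(1)$ and $\delta\omega^2=\rho\delta^2=o(\varepsilon)$.

By Lemma 11(ii), $\mathbb E(\pi_e-\xi_e)^2=o(p_e)$. Also $r_e^2=o(p_e)$. Cauchy–Schwarz and the independence of $\xi_a$ and $\xi_b$ give
$$\mathbf N_{ee}=-(1+o(1))p_e,\qquad\mathbb E[\pi_a\pi_b]=o(\sqrt{p_ap_b}).$$
By Lemma 11(i),
$$\frac{r_ar_b}{r_c}\mathbb E\pi_c=(1+o(1))\frac{\hat p_a\hat p_b}{\hat p_c}p_c+O(\omega\delta^2).$$
By Lemma 11(iii), the remaining entries of $\mathbf N$ have absolute row sums $o(\varepsilon)$. Therefore, in operator norm,
$$\Big(\frac{\mathbf N_{ef}}{\sqrt{p_ep_f}}\Big)_{e,f}=-I+\mathbf A+o(1),\qquad\mathbf A_{ab}=\frac{p_c}{\hat p_c}\,\frac{\hat p_a\hat p_b}{\sqrt{p_ap_b}}\le\rho,\tag{15}$$
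where $\mathbf A$ vanishes except on pairs of adjacent edges.

Two entries of $\mathbf A$ at the same vertex satisfy
$$\mathbf A_{ab}\mathbf A_{ac}=\frac{\hat p_a^2\sqrt{p_bp_c}}{p_a}\le\frac{\delta^3}\varepsilon=o(1).$$
So we may keep only a largest one of the three entries at each vertex, at a cost of $o(1)$ in operator norm. Each edge is then paired with at most one edge at each of its ends. The remaining matrix thus splits along edge-disjoint paths of $T$.

A path of $k\le\operatorname{diam}(T)$ edges gives a $k\times k$ tridiagonal block with zero diagonal and entries in $[0,\rho]$. Its largest eigenvalue is at most $2\rho\cos\frac\pi{k+1}$. Hence $\lambda_{\max}(\mathbf A)\le\rho\Lambda_T+o(1)$.

In part (i), $\rho\Lambda_T\le1/(1+\eta)\le1-\eta/2$. The claim follows from (15) and $\hat\theta_er_e\le\hat p_e$.

In part (ii), take $(p_e,\hat p_e)=(\varepsilon,\delta)$ on a longest path and $(p_e,\hat p_e)=(\delta,\varepsilon)$ elsewhere. Consecutive edges of the path have $\mathbf A_{ab}=\rho$. Thus $\lambda_{\max}(\mathbf A)\ge\rho\Lambda_T=1/(1-\eta)$. By (15), $\mathbf H$ has a positive eigenvalue at $\hat p$, and hence at nearby interior points of the box. ∎

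### 5.2 The threshold at $\delta^2$

*Proof of Theorem 3.* **(i)** The Hessian in square-root coordinates is congruent to $\mathbf H+\operatorname{diag}(\partial_e\ell/(2\hat p_e))$. By Lemma 5, it is therefore congruent to
$$\mathbf N'=\mathbf N+\operatorname{diag}\Big(\frac{\hat\theta_er_e}{2\hat p_e}(\mathbb E\pi_e-r_e)\Big).$$
By Lemma 11(i), both $\mathbb E\pi_e$ and $\mathbb E(\pi_e-r_e)^2$ equal $p_e+O(\omega m_e)$. Hence
$$\mathbf N'_{ee}=-p_e+\tfrac12(p_e-\hat p_e)+O(\omega m_e)=-\big(\tfrac12+O(\omega)\big)m_e.$$

For adjacent edges, the first term of $\mathbf N_{ab}$ in (14) is $O(r_ar_b\delta/\varepsilon)=O(\omega\sqrt{m_am_b})$. The second is $O(\sqrt{\omega m_am_b})$, by Cauchy–Schwarz and $(\pi_e-\xi_e)^2\le|\pi_e-\xi_e|$. Lemma 11(iii) and $\delta^2=\omega\varepsilon$ handle the other entries.

Thus $(\mathbf N'_{ef}/\sqrt{m_em_f})_{e,f}=-\frac12I+O(\sqrt\omega)$ in operator norm. This is negative definite when $\omega\le1/K$ and $K$ is large.

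**(ii)** By shrinking the box, we may assume that $\varepsilon=\delta^2/8$. Let $a,b,c$ meet at a vertex. Put $p_c=\delta$ and $p_e=\varepsilon$ for all other edges. Consider the rectangle
$$\hat p_a=\delta x,\quad\hat p_b=\delta y,\quad\hat p_e=\varepsilon\ \ (e\ne a,b),\qquad(x,y)\in[\delta/8,1]^2.$$
Lemma 7 applies to $Q=\{a,b,c\}$ with $\bar p=\varepsilon$ and $\vartheta=\sqrt8$, so its error is $O(\delta^2)$. On $Q$,
$$\hat P_Q(0)=1-\delta(x+y)+O(\delta^2),\qquad\hat P_Q(\chi_c)=\delta^2\big(\tfrac18+xy\big)(1+O(\delta)).$$
True flips on $a$ or $b$ contribute $O(\delta^2\log(1/\delta))$ to $\ell_Q$. So, uniformly on the rectangle,
$$\ell=\mathrm{const}+\delta\,\Psi(x,y)+o(\delta),\qquad\Psi(x,y)=\log(1+8xy)-x-y.$$

We have $\Psi(\delta/8,\delta/8)=o(1)$ and $\Psi(1,1)=\log9-2>0$. The line $x+y=\frac14$ separates these two points, and on it $\Psi\le8xy-\frac14\le-\frac18$. Hence, for small $\delta$, the restriction of $\ell$ to the rectangle has a disconnected superlevel set.

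Any edgewise change of coordinates maps the rectangle homeomorphically onto a rectangle. A quasi-concave function on a rectangle has convex, and hence connected, superlevel sets. This proves the claim. ∎

## 6 Proof of Theorem 4

Put $d=N+1$, so that $\lfloor N/2\rfloor=\lceil d/2\rceil-1$. Below, $K$ depends only on $c_0,C_0$ and may change from line to line.

**Upper bound.** Consider a droplet $S\supseteq\Pi$ with $|\partial S|=k\ge d+2$. The variable $Ju(\partial S)$ depends on at most $2k$ edges. Exactly $j$ of them flip with probability at most $K^k\delta^j$, and then $Ju(\partial S)\le K^k\delta^{k-2j}$. Therefore
$$\mathbb E\min\{1,Ju(\partial S)\}\le K^k\sum_{j\le2k}\delta^{\max\{j,k-j\}}\le K^k\delta^{\lceil k/2\rceil}.$$
Summing in (5) gives $r_er_f\,\mathbb E|h_{ef}|\le K^d\delta^{\lceil d/2\rceil+1}$ for small $\delta$. Lemma 5 now gives (i).

**Lower bound.** Take the caterpillar whose internal vertices are exactly $\Pi$, with $e$ and $f$ pendant at its two ends. Set every $\hat p_g=c_0\delta$, and let $r$ be the common value of $r_g$.

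Number the $d+2$ leaves along the caterpillar. The $j=\lfloor d/2\rfloor+1$ pairs $(1,2),(3,4),\dots$ are joined by edge-disjoint paths. Let $F$ contain one pendant edge from each pair. Any flip set with pattern $\chi_F$ meets all $j$ paths, so it has at least $j$ edges.

At $\xi=F$, each of the $2^d$ terms of $Z$ is $r^{|F'|-j}$ for such a flip set $F'$. Hence $Z\le2^d$. Here $Y_g=u_g$ on $\partial\Pi$, and $|1-u_g^2|=u_g(1-r^2)/r$. So (4) gives
$$|h_{ef}(\chi_F)|=Z^{-2}(1-r^2)^{d+1}r^{d-2j}\ge K^{-d}\delta^{d-2j}.$$

It remains to rule out cancellation in the expectation. The function $M(p)=\mathbb Eh_{ef}$ is a polynomial that is affine in each true $p_g$. Its value at the indicator vector of $F$ is $h_{ef}(\chi_F)$. An affine function bounded in absolute value by $A$ at $c_0\delta$ and $C_0\delta$ is bounded by $KA$ at 0 and by $KA/\delta$ at 1. Applying this in each of the $2d+1$ coordinates,
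$$|h_{ef}(\chi_F)|\le K^d\delta^{-j}\max_{p\in\{c_0\delta,C_0\delta\}^E}|M(p)|.$$
Some corner $p$ therefore has $|\mathbf H_{ef}|\ge|M(p)|\ge K^{-d}\delta^{d-j}$. Since $d-j=\lceil d/2\rceil-1$, this proves (ii). ∎

## 7 Proof of key technical lemmas

### 7.1 Proof of Lemma 8

By (7) and $2t=s<1/\beta$,
$$\mathbb Eu_g^s\le r_g^s+r_g^{1/\beta-s}=o(1),\qquad\mathbb Eu_g^t\le2r_g^t,\qquad\mathbb Er_g^{-s\xi_g}\le2.\tag{16}$$
For $0<q\le1$, (1) and independence give
$$\mathbb EY_g^q\le\mathbb Eu_g^q+\mathbb EY_{g_1}^q\,\mathbb EY_{g_2}^q,$$
with the last term absent at a leaf. Induction from the leaves yields
$$\mathbb EY_g^s=o(1),\qquad\max\{\mathbb Eu_g^t,\ \mathbb EY_g^t\}\le\tfrac12e^{-(1-\eta)t\kappa_g}.\tag{17}$$
For the first bound, if all $\mathbb Eu_g^s\le\mu\le\frac14$, then the bound $\mathbb EY_g^s\le2\mu$ propagates. For the second, use $\kappa_g\le\kappa_{g_1}+\kappa_{g_2}$ together with $2r_g^t\le\frac14e^{-(1-\eta)t\kappa_g}$, which holds for large $w_0$.

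By (4),
$$|h_{ef}|^t\le(1+Y_e^s)(1+Y_f^s)\,J^t\prod_{g\text{ side}}Y_g^t.$$
The factors are independent and there are $d$ side edges. So (16) and (17) give $\mathbb E|h_{ef}|^t\le o(1)^d$.

By (6), $L_e\le Y_e+Y_aY_b$. With (17) and $\kappa_e\le\kappa_a+\kappa_b$, this gives both bounds on $L_e$.

By (3), $L_{ef}\le(Y_e,1)\,\mathsf G\,(Y_f,1)^\top$. The right side is a sum of $2^d$ monomials, indexed by the sets $A\subseteq\Pi$. The monomial for $A$ has one factor for each $g\in F_A:=\partial A\,\triangle\,\{e,f\}$. This factor is $u_g$ for an inner edge and $Y_g$ otherwise, and the factors are independent.

Since $\chi_{\partial A}=0$, we have $\chi_{F_A}=\chi_e+\chi_f$, and hence $\sum_{g\in F_A}\kappa_g\ge\kappa_{ef}$. Each monomial therefore has $s$-th moment at most 1 and $t$-th moment at most $e^{-(1-\eta)t\kappa_{ef}}$. Summing over $A$ completes the proof. ∎

### 7.2 Proof of Lemma 9

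The first two steps are deterministic. They apply to any flip set $\xi$ and to the blocks of its pattern.

**Step 1: a link requires many flips.** For a cut $\Gamma$, we have $u(\Gamma)\le\exp(2w(\xi\cap\Gamma)-w_0|\Gamma|)$. For large $w_0$, the cuts of any branch satisfy $\sum_\Gamma e^{-w_0|\Gamma|/2}\le1$. By (2), some cut of the branch $g$ therefore has
$$Y_g\le\exp\big(2w(\xi\cap\Gamma)-w_0|\Gamma|/2\big).$$
Let $C_g$ be the connected set of the $2|\Gamma|-1$ edges from $g$ down to $\Gamma$, inclusive. Then
$$Y_g\le\exp\big(2w(\xi\cap C_g)-w_0|C_g|/4\big).$$

Suppose that $e$ and $f$ are linked, and choose such a set $C_g$ for each $g\in\partial\Pi$. For $g\in\{e,f\}$, replace $C_g$ by the empty set if $Y_g\le1$. Let $U$ be the union of these sets, the inner edges and $\{e,f\}$. This is a connected edge set.

Put $k=\sum_{g\in\partial\Pi}|C_g|\ge d$. Then $|U|\le k+d+1\le3k$. By (4) and $|1-Y^2|\le\max\{1,Y^2\}$,
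$$1<|h_{ef}|\le\exp\big(4w(\xi\cap U)-w_0k/4\big).$$
Hence $w(\xi\cap U)\ge w_0|U|/48$. Call a connected edge set with this property *heavy*.

**Step 2: chains of links.** Suppose that $e\ne f$ lie in one block. By Step 1, there are heavy sets $U_1,\dots,U_j$ with $e\in U_1$ and $f\in U_j$, such that consecutive sets share an edge. Take $j$ minimal. Then non-consecutive sets are disjoint, so each edge lies in at most two of them. Their union $U$ is connected, contains $e$, and satisfies
$$|U|\ge d(e,f),\qquad w(\xi\cap U)\ge w_0|U|/96.$$

**Step 3: a union bound.** Let $F$ attain $\kappa(y)$. Apply Step 2 to $\xi\triangle F$, whose pattern is $X+y$. On the event in the lemma, some connected $U\ni e$ with $|U|\ge D$ satisfies
$$w(\xi\cap U)\ge w_0|U|/96-\kappa(y).$$
There are at most $16^k$ connected sets of $k$ edges containing $e$. By (16), each has $\mathbb Ee^{sw(\xi\cap U)}\le2^k$. Markov's inequality bounds the probability of the event by
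$$e^{s\kappa(y)}\sum_{k\ge D}\big(32e^{-sw_0/96}\big)^k\le e^{s\kappa(y)-sw_0D/100}$$
for large $w_0$. ∎

### 7.3 Proof of Lemma 10

Let $\chi_F=\chi_e+\chi_f$. Then $F$ is the set of disagreeing edges of a spin configuration that is $+1$ on the leaves beyond $e$ and $f$, and $-1$ on the leaves of the side branches.

If all of $\Pi$ has spin $+1$, then each of the $d$ side branches contains an edge of $F$. So $w(F)\ge w_0d$.

Otherwise some $y\in\Pi$ has spin $-1$. Assign $-1$ to the whole branch at $y$ that contains $f$. This creates no new disagreements and changes the pattern to $\chi_e$. So $w(F)\ge\kappa_e$. ∎

### 7.4 Proof of Lemma 11

We have $\delta^2\le\varepsilon\le r_g\le2\delta$. Hence
$$\mathbb Eu_g^{1/4}\le3\delta^{1/4},\qquad\mathbb Er_g^{-\xi_g/2}\le2.\tag{18}$$
Substituting (1) into (6) gives
$$L_e=\frac{u_e+\overline W}{1+u_e\overline W},\qquad\overline W=\frac{W_e+Y_aY_b}{1+W_eY_aY_b}\le\sum_{S:\,e\in\partial S}u(\partial S\setminus e),$$
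where the sum is over droplets and the inequality follows from (2). The variable $\overline W$ is independent of $\xi_e$. Moreover,
$$|\pi_e-\xi_e|\le\begin{cases}\min\{1,\overline W/r_e\},&\xi_e=1,\\ r_e^2+\min\{1,r_e\overline W\},&\xi_e=0.\end{cases}\tag{19}$$

In view of (19) and (5), we must sum terms of three types:
$$\min\{1,u(\partial S\setminus e)/r_e\},\qquad\min\{1,r_eu(\partial S\setminus e)\},\qquad\min\{1,Ju(\partial S)\}.$$
The third type is summed over $f$ as well as $S$. For fixed $e$, there are at most $K^k$ terms with $|\partial S|=k$, where $K$ is absolute.

By $\min\{1,x\}\le x^{1/4}$ and (18), each such term has expectation at most $\delta^{-3/4}(6\delta^{1/4})^k$. The terms with $k\ge12$ therefore contribute $O(\delta^2)$ in total.

Only boundedly many terms remain, each depending on boundedly many edges. The event that two of these edges flip contributes a further $O(\delta^2)$. It remains to consider no flip, or one flip, which has probability $O(\delta)$.

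**First type.** With no flip, the term is $O(\delta^2/\varepsilon)=O(\omega)$. With one flip, it is at most 1. Since $\delta\le\omega$, we get $\mathbb E\min\{1,\overline W/r_e\}=O(\omega)$. So the event $\xi_e=1$ contributes $O(\omega p_e)$ to both (i) and (ii).

**Second type.** With no flip, the term is $O(\delta^3)$. With one flip, it is $O(r_e\delta^{k-2}/\varepsilon)$. For $k\ge4$, this contributes $O(\delta^2)$ to the expectation. There are at most two terms with $k=3$. They contribute $O(\omega r_e)$ to the first moment and $O(\delta\omega^2)$ to the second. Using $\min\{1,x+y\}^2\le2x^2+2y$ for $x,y\ge0$, we obtain
$$\mathbb E\min\{1,r_e\overline W\}=O(\omega\hat p_e+\delta^2),\qquad\mathbb E\min\{1,r_e\overline W\}^2=O(\delta\omega^2+\delta^2).$$
Since $\delta^2=\omega\varepsilon\le\omega p_e$, parts (i) and (ii) follow from (19).

**Third type.** Here $d(e,f)\ge2$, so $k\ge4$. No flip contributes $O(\delta^4)$. One flip in $\partial S$ contributes $O(\delta^k/\varepsilon)=O(\delta^2)$. One flip on an inner edge contributes
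$$O\Big(\delta\varepsilon^{-2}\prod_{g\in\partial S}r_g\Big).$$
For $k\ge5$ this is $O(\delta^2)$. For $k=4$ we must have $d(e,f)=2$ and $S=\Pi$, so $e,f\in\partial S$. The contribution is then $O(\delta^3\varepsilon^{-2}r_er_f)=O(\omega^2\sqrt{\hat p_e\hat p_f})$. Collecting all other contributions into $R_{ef}$ proves (iii). ∎
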